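\documentclass{article}
\usepackage{amsfonts}
\usepackage{latexsym}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\def\cvd{\hfill $\Box$}

\title{{\bf\large A Short Proof of the Existence Criteria for Weak Pareto Efficient Solutions under a Closed Constraint Set}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.} Liu, Li and Mastroeni characterized the existence of weak Pareto efficient solutions of a locally Lipschitz vector optimization problem on a closed set by three conditions, of Palais-Smale, weak Palais-Smale and M-tameness type. In this paper, we give a short proof of their theorem with no additional assumption. We minimize a sum of objectives plus $\|x\|^2/k$ on a sublevel set, and show that the resulting sequence serves for all three conditions. It replaces the three main steps of the known proof: the choice of a linear functional with a unique minimizer, the Ekeland variational principle, and a separate minimization on spheres. Another choice of penalty gives the equivalence of properness, the Palais-Smale conditions and M-tameness.

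{\bf Key words.} Weak Pareto efficient solutions, Tikhonov regularization, Palais-Smale conditions, Tangency variety.

{\bf AMS subject classifications.} 90C29, 90C30, 49J52

\section{Introduction}

Let $\|\cdot\|$ be the Euclidean norm on $\mathbf{R}^n$. Inequalities $a\le b$ and $a<b$ between vectors are required to hold in every component. We study the problem
$$\text{VOP}(K,f):\ \mbox{Min}_{x\in K}f(x),$$
in which $K\subseteq\mathbf{R}^n$ is nonempty and closed and $f=(f_1,\dots,f_s):\mathbf{R}^n\to\mathbf{R}^s$ is locally Lipschitz. An {\it index set} always means a nonempty subset $I$ of $\{1,\dots,s\}$, and $|I|$ is its cardinality. For an index set $I$ and a point $x_0\in K$, put
$$f_I:=(f_i)_{i\in I},\qquad \varphi_I:=\sum_{i\in I}f_i,\qquad K_{x_0}:=\{x\in K\mid f(x)\le f(x_0)\}.$$
The sublevel set $K_{x_0}$ is closed and contains $x_0$.

A point $u\in K$ is a {\it weak Pareto efficient solution} if no $x\in K$ satisfies $f(x)<f(u)$. It is a {\it Pareto efficient solution} if no $x\in K$ satisfies $f(x)\le f(u)$ and $f(x)\ne f(u)$. We write ${\rm SOL}^W(K,f)$ and ${\rm SOL}^S(K,f)$ for the corresponding solution sets.

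When $K$ is unbounded, the existence of solutions depends on the behavior of $f$ at infinity. For $K=\mathbf{R}^n$ and polynomial $f$, Kim, Pham and Tuyen \cite{KPT} showed that, given a bounded section of the image, properness, the two Palais-Smale conditions and M-tameness are equivalent and yield a Pareto efficient solution. Duan et al. \cite{Duan} treated polynomial problems on closed semi-algebraic sets. For closed $K$ and locally Lipschitz $f$, Kim, Mordukhovich, Pham and Tuyen \cite{KMPT} found necessary and sufficient conditions for ${\rm SOL}^S(K,f)\ne\emptyset$. In this generality, a tangency value at infinity need not come from a weak Palais-Smale sequence \cite[Example 3.1]{KMPT}. Their proof uses a separate construction for each of the two notions.

In \cite[Theorem 5.1]{LLM}, Liu, Li and Mastroeni obtained necessary and sufficient conditions for ${\rm SOL}^W(K,f)\ne\emptyset$. Their result is Theorem \ref{main} below. To prove sufficiency, they first use a claim from \cite{KMPT} to find positive weights whose linear functional has a unique minimizer on the closure of $f_I(K_{x_0})$, and they pass to a second index set. They then build one sequence by the Ekeland variational principle \cite{Ekeland} and another by minimizing on spheres, and analyze the multipliers of each by complementary slackness. We know of no other proof of this theorem. More recently, existence for polynomial problems has been studied by Liu \cite{Liu} under relative regularity conditions, and by Jiao, Lee and Pham \cite{JLP} under nondegeneracy at infinity.

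The present paper contributes the following.
\begin{itemize}
\item We prove \cite[Theorem 5.1]{LLM} with a single sequence, formed by minimizers of $\varphi_I+\|\cdot\|^2/k$ on $K_{x_0}$. Besides compactness in $\mathbf{R}^n$, we use only the Fermat, sum and maximum rules. No result of \cite{LLM} or \cite{KMPT} is assumed.
\item Subdifferential calculus enters once, in Lemma \ref{key}. This lemma gives the tangency property and the weak Palais-Smale estimate together, and it also gives the stationarity needed for necessity.
\item The same lemma yields the two other theorems of \cite{LLM}, as well as the criterion of \cite{KMPT} for Pareto efficient solutions.
\end{itemize}

The devices that we combine are classical. Minimizing a sum of objectives on a sublevel set is a standard way to find efficient points; see Benson \cite{Benson}. The quadratic term is Tikhonov's regularization \cite{Tikhonov}. Asking whether approximate minimizers escape to infinity is a familiar approach to noncoercive problems; see Auslender \cite{Auslender}. Hiriart-Urruty \cite{HU} observed that, in finite dimensions, a coercive perturbation does the work of the Ekeland principle. Our point is that the gradient of a radial perturbation is a multiple of $x$, so the perturbed minimizers already lie on the tangency variety. Moreover, truncating the perturbation removes the sublevel constraints before any multiplier appears.

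Section 2 collects definitions and calculus rules. Section 3 contains two elementary facts on weak solutions. Section 4 proves Lemma \ref{key} and applies it to properness. Section 5 proves the main theorem from Proposition \ref{order} and Lemma \ref{key} alone, and Section 6 concludes.

\section{Preliminaries}

\subsection{Section-boundedness from below}

\begin{definition}{\rm\cite{LLM}}
Let $I$ be an index set and $x_0\in K$. We call $f$ weakly section-bounded from below on $K$ with respect to $I$ and $x_0$ if there is $a\in\mathbf{R}^{|I|}$ with $f_I(x)\ge a$ for all $x\in K_{x_0}$.
\end{definition}

Since $f_I\le f_I(x_0)$ on $K_{x_0}$, this means exactly that $f_I$ is bounded on $K_{x_0}$.

\subsection{Normal cones and subdifferentials}

Let $C$ be a closed subset of a Euclidean space and $u\in C$. A vector $v$ is a regular normal to $C$ at $u$ if $\langle v,x-u\rangle\le o(\|x-u\|)$ as $x\to u$ in $C$. The {\it limiting normal cone} $N(u;C)$ is the set of limits of regular normals to $C$ at points of $C$ tending to $u$. The {\it limiting subdifferential} of a locally Lipschitz function $g:\mathbf{R}^n\to\mathbf{R}$ is
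$$\partial g(u):=\{v\in\mathbf{R}^n\mid (v,-1)\in N((u,g(u));\mbox{epi }g)\},$$
where $\mbox{epi }g$ is the epigraph of $g$. If $g$ is of class $C^1$, then $\partial g(u)=\{\nabla g(u)\}$. We need three textbook rules.

\begin{lemma}\label{calculus}{\rm\cite[Proposition 5.3, Theorems 3.36 and 3.46]{Mord}}
Let $g,g_1,\dots,g_r:\mathbf{R}^n\to\mathbf{R}$ be locally Lipschitz and $u\in\mathbf{R}^n$.
\begin{itemize}
\item[\rm(i)] If $u$ minimizes $g$ on the closed set $K$, then $0\in\partial g(u)+N(u;K)$.
\item[\rm(ii)] $\partial(g_1+g_2)(u)\subseteq\partial g_1(u)+\partial g_2(u)$.
\item[\rm(iii)] Every element of $\partial(\max_{1\le i\le r}g_i)(u)$ has the form $\sum_{i=1}^r\alpha_iv_i$, with $v_i\in\partial g_i(u)$, $\alpha_i\ge0$ and $\sum_{i=1}^r\alpha_i=1$.
\end{itemize}
\end{lemma}

\section{Weak Pareto efficient solutions and sublevel sets of $\text{VOP}(K,f)$}

This section uses only the order of $\mathbf{R}^s$. Part (ii) below is due to \cite[Proposition 3.1]{LLM}. We replace the iteration used there by one extremal choice.

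\begin{proposition}\label{order}
The following assertions hold.
\begin{itemize}
\item[\rm(i)] For any index set $I$ and $x_0\in K$, every minimizer of $\varphi_I$ on $K_{x_0}$ belongs to ${\rm SOL}^W(K,f)$.
\item[\rm(ii)] If ${\rm SOL}^W(K,f)\ne\emptyset$, then $f_I$ is constant on $K_{x_0}$ for some index set $I$ and some $x_0\in K$.
\end{itemize}
\end{proposition}
{\it Proof}\,\, (i) If $u\in K_{x_0}$, $x\in K$ and $f(x)<f(u)$, then $x\in K_{x_0}$ and $\varphi_I(x)<\varphi_I(u)$. So $u$ is not a minimizer.

(ii) Let $\bar x\in{\rm SOL}^W(K,f)$. Then $E(x):=\{i\mid f_i(x)=f_i(\bar x)\}$ is nonempty for every $x\in K_{\bar x}$. Choose $x_0\in K_{\bar x}$ such that $I:=E(x_0)$ has the fewest elements. For $x\in K_{x_0}$, the inequalities $f(x)\le f(x_0)\le f(\bar x)$ give $x\in K_{\bar x}$ and $E(x)\subseteq I$. By minimality, $E(x)=I$, and so $f_I(x)=f_I(\bar x)$. \cvd

\section{Radial penalties, Palais-Smale conditions, and M-tameness}

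We follow the notation of \cite{LLM}. For $x\in K$, the {\it extended Rabier function} is
$$\nu(x):=\inf\Big\{\Big\|\sum_{i=1}^s\alpha_iv_i+\omega\Big\|\ \Big|\ v_i\in\partial f_i(x),\ \omega\in N(x;K),\ \alpha_i\ge0,\ \sum_{i=1}^s\alpha_i=1\Big\}.$$
The {\it tangency variety} $\Gamma(f,K)$ is the set of $x\in K$ for which there are $v_i\in\partial f_i(x)$, $\alpha_i\ge0$ and $\mu\in\mathbf{R}$ with
$$0\in\sum_{i=1}^s\alpha_iv_i+\mu x+N(x;K),\qquad \sum_{i=1}^s\alpha_i+|\mu|=1.$$

\begin{definition}\label{sets}{\rm\cite{LLM}}
Let $I$ be an index set and $x_0\in K$. Each of the following sets consists of the vectors $y\in\mathbf{R}^{|I|}$ for which some sequence $\{x_k\}_{k\ge1}\subseteq K_{x_0}$ satisfies $\|x_k\|\to+\infty$, $f_I(x_k)\to y$ and the condition shown:
\begin{align*}
\widetilde K^I_{\infty,\le f(x_0)}(f,K)&:\quad \nu(x_k)\to0;\\
K^I_{\infty,\le f(x_0)}(f,K)&:\quad \|x_k\|\nu(x_k)\to0;\\
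T^I_{\infty,\le f(x_0)}(f,K)&:\quad x_k\in\Gamma(f,K)\ \mbox{ for all }k\ge1.
\end{align*}
The emptiness of these sets is called, respectively, the Palais-Smale condition, the weak Palais-Smale condition and M-tameness of $f|_K$ with respect to $I$ at the sublevel $f(x_0)$. Properness of $f|_K$ with respect to $I$ at this sublevel means that $\|f_I(x_k)\|\to+\infty$ whenever $x_k\in K_{x_0}$ and $\|x_k\|\to+\infty$.
\end{definition}

The next lemma concerns a minimizer on $K_{x_0}$, but its conclusion involves the normal cone to $K$.

\begin{lemma}\label{key}
Let $I$ be an index set, $x_0\in K$, and let $p:\mathbf{R}^n\to\mathbf{R}$ be of class $C^1$. Suppose that $u$ minimizes $\varphi_I+p$ on $K_{x_0}$ and that $\nabla p(u)=cu$ for some $c\in\mathbf{R}$. Then
$$u\in\Gamma(f,K)\qquad\mbox{and}\qquad \nu(u)\le|c|\,\|u\|.$$
\end{lemma}
{\it Proof}\,\, The locally Lipschitz functions
$$F(x):=\max_{1\le i\le s}\{f_i(x)-f_i(u)\},\qquad P(x):=\max\{0,\,p(x)-p(u)\}$$
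vanish at $u$. We claim that $F(x)+P(x)\ge0$ for all $x\in K$. This is clear if $F(x)\ge0$. If $F(x)<0$, then $f(x)<f(u)\le f(x_0)$, so $x\in K_{x_0}$ and
$$P(x)\ge p(x)-p(u)\ge\varphi_I(u)-\varphi_I(x)\ge-|I|\,F(x)\ge-F(x).$$
Thus $u$ minimizes $F+P$ on $K$, and Lemma \ref{calculus}(i) and (ii) give $0\in\partial F(u)+\partial P(u)+N(u;K)$. Applying Lemma \ref{calculus}(iii) to $F$ and to $P$, we get
\begin{equation}\label{mult}
\sum_{i=1}^s\alpha_iv_i+\theta cu+\omega=0,
\end{equation}
with $v_i\in\partial f_i(u)$, $\alpha_i\ge0$, $\sum_{i=1}^s\alpha_i=1$, $\theta\in[0,1]$ and $\omega\in N(u;K)$. Hence $\nu(u)\le\|\theta cu\|\le|c|\,\|u\|$. Since $N(u;K)$ is a cone, dividing \eqref{mult} by $1+\theta|c|$ shows that $u\in\Gamma(f,K)$. \cvd

\begin{remark}
If the Fritz John rule is applied directly on $K_{x_0}$, each $f_i$ with $i\in I$ appears twice, in the objective and in a constraint. The two terms cannot be merged in general, because $\partial f_i(u)$ need not be convex. In \cite{LLM}, the unique minimizer, the second index set and complementary slackness serve to eliminate one of the two terms. In $F+P$, each $f_i$ appears only once.
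\end{remark}

As a first application, we recover \cite[Theorem 4.1]{LLM}. This result is not needed in Section 5. As in \cite{KMPT,LLM}, we work near a lower limit at infinity. The use of a logarithmic scale for weak Palais-Smale sequences is classical; see \cite[Chapter IV]{EkelandBook}.

\begin{theorem}\label{proper}
Let $f$ be weakly section-bounded from below on $K$ with respect to $I$ and $x_0$. Then the following properties of $f|_K$, all with respect to $I$ at the sublevel $f(x_0)$, are equivalent:
\begin{itemize}
\item[\rm(i)] properness;
\item[\rm(ii)] the Palais-Smale condition;
\item[\rm(iii)] the weak Palais-Smale condition;
\item[\rm(iv)] M-tameness.
\end{itemize}
When they hold, $K_{x_0}$ and $f(K_{x_0})$ are compact.
\end{theorem}
{\it Proof}\,\, If $K_{x_0}$ is bounded, then (i)-(iv) hold vacuously and both sets are compact. Let $K_{x_0}$ be unbounded. Then (i) fails because $f_I$ is bounded on $K_{x_0}$, and it remains to show that (ii)-(iv) fail.

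Let $b\in\mathbf{R}$ be the lower limit of $\varphi_I(x)$ as $\|x\|\to+\infty$ in $K_{x_0}$. Take $z_k\in K_{x_0}$ with $\|z_k\|\to+\infty$ and $\varphi_I(z_k)\to b$, and put
$$p_k(x):=\Big(\ln\frac{1+\|x\|^2}{1+\|z_k\|^2}\Big)^2.$$
The function $\varphi_I+p_k$ is continuous and coercive on $K_{x_0}$, so it has a minimizer $u_k$ there. Comparison with $z_k$ gives
\begin{equation}\label{log}
0\le p_k(u_k)\le\varphi_I(z_k)-\varphi_I(u_k).
\end{equation}
The right-hand side is bounded, which forces $\|u_k\|\to+\infty$. Hence $\liminf_k\varphi_I(u_k)\ge b$, and \eqref{log} gives $p_k(u_k)\to0$. Moreover, $\nabla p_k(u_k)=c_ku_k$ with $|c_k|=4\sqrt{p_k(u_k)}/(1+\|u_k\|^2)$. By Lemma \ref{key},
$$u_k\in\Gamma(f,K),\qquad \|u_k\|\nu(u_k)\le4\sqrt{p_k(u_k)}\to0.$$
So a cluster point of the bounded sequence $\{f_I(u_k)\}$ lies in all three sets of Definition \ref{sets}. \cvd

\section{Existence of weak Pareto efficient solutions}

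For an index set $I$ and $x_0\in K$, the set of critical values is
$$K^I_{0,\le f(x_0)}(f,K):=\{f_I(x)\mid x\in K_{x_0},\ \nu(x)=0\}.$$
We now prove the main theorem.

\begin{theorem}\label{main}{\rm\cite[Theorem 5.1]{LLM}}
The four statements below are equivalent.
\begin{itemize}
\item[\rm(i)] ${\rm SOL}^W(K,f)\ne\emptyset$.
\item[\rm(ii)] For some index set $I$ and some $x_0\in K$, $f$ is weakly section-bounded from below on $K$ with respect to $I$ and $x_0$, and
$$\widetilde K^I_{\infty,\le f(x_0)}(f,K)\subseteq K^I_{0,\le f(x_0)}(f,K).$$
\item[\rm(iii)] Statement {\rm(ii)} holds with $K^I_{\infty,\le f(x_0)}(f,K)$ on the left of the inclusion.
\item[\rm(iv)] Statement {\rm(ii)} holds with $T^I_{\infty,\le f(x_0)}(f,K)$ on the left of the inclusion.
\end{itemize}
\end{theorem}
{\it Proof}\,\, By Proposition \ref{order}, it suffices to prove two claims for fixed $I$ and $x_0$. The first shows that (i) implies (ii)-(iv), and the second gives the three converses.

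\smallskip
Step 1. {\it If $f_I$ is constant on $K_{x_0}$, then all three inclusions hold.}

The three sets of Definition \ref{sets} are contained in $\{f_I(x_0)\}$. Since $x_0$ minimizes $\varphi_I$ on $K_{x_0}$, Lemma \ref{key} with $p=0$ and $c=0$ gives $\nu(x_0)=0$. Thus $f_I(x_0)\in K^I_{0,\le f(x_0)}(f,K)$.

\smallskip
Step 2. {\it If $f_I$ is bounded on $K_{x_0}$ and one of the three inclusions holds, then $\varphi_I$ attains its infimum $m$ on $K_{x_0}$.}

Since $m$ is finite, the continuous function $\varphi_I+\|\cdot\|^2/k$ is coercive on the closed set $K_{x_0}$ for each $k\ge1$. Let $u_k$ be a minimizer of it there. For every $z\in K_{x_0}$,
$$m\le\varphi_I(u_k)\le\varphi_I(u_k)+\frac{\|u_k\|^2}{k}\le\varphi_I(z)+\frac{\|z\|^2}{k}.$$
Taking the upper limit in $k$ and then the infimum in $z$, we obtain
\begin{equation}\label{limits}
\varphi_I(u_k)\to m,\qquad \frac{\|u_k\|^2}{k}\to0.
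\end{equation}
If $\{u_k\}$ has a cluster point, then $m$ is attained at that point. Otherwise $\|u_k\|\to+\infty$. By Lemma \ref{key} with $c=2/k$ and by \eqref{limits},
$$u_k\in\Gamma(f,K),\qquad \|u_k\|\nu(u_k)\le\frac{2\|u_k\|^2}{k}\to0,$$
and in particular $\nu(u_k)\to0$. So a cluster point $y$ of the bounded sequence $\{f_I(u_k)\}$ lies in all three sets of Definition \ref{sets}. Whichever inclusion is assumed, it follows that $y=f_I(u)$ for some $u\in K_{x_0}$. By \eqref{limits}, $\varphi_I(u)=\sum_{i\in I}y_i=m$. \cvd

\begin{remark}
Step 2 uses the assumed inclusion only to conclude that $y\in f_I(K_{x_0})$. It therefore holds under the weaker hypothesis
$$K^I_{\infty,\le f(x_0)}(f,K)\cap T^I_{\infty,\le f(x_0)}(f,K)\subseteq f_I(K_{x_0}).$$
\end{remark}

\begin{remark}
Let $I=\{1,\dots,s\}$. Every minimizer of $\varphi_I$ on $K_{x_0}$ then lies in ${\rm SOL}^S(K,f)$, and $f$ is constant on $K_{x_0}$ whenever $x_0\in{\rm SOL}^S(K,f)$. Hence Steps 1 and 2 also show that each of (ii)-(iv), with this choice of $I$, is equivalent to ${\rm SOL}^S(K,f)\ne\emptyset$. This is the criterion of \cite[Theorem 4.1]{KMPT}.
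\end{remark}

The second existence theorem of \cite{LLM} uses the sets attached to the reduced problem $\text{VOP}(K_{x_0},f_I)$. They are defined as above, with $(f_I,K_{x_0})$ in place of $(f,K)$ everywhere, including in $\nu$ and $\Gamma$. They are taken with respect to all components of $f_I$, at the sublevel $f_I(x_0)$.

\begin{corollary}{\rm\cite[Theorem 5.2]{LLM}}
Theorem \ref{main} remains true if, in {\rm(ii)-(iv)}, both sides of each inclusion are replaced by the corresponding sets of ${\rm VOP}(K_{x_0},f_I)$.
\end{corollary}
{\it Proof}\,\, The reduced problem has a closed constraint set and a locally Lipschitz objective. Its sublevel set at $x_0$ is $K_{x_0}$, and the sum of its objectives is $\varphi_I$. Apply Steps 1 and 2 to the reduced problem, and Proposition \ref{order} to $\text{VOP}(K,f)$. \cvd

\section{Conclusion}

The existence criteria of Liu, Li and Mastroeni follow from one property of Tikhonov regularization. If the regularized minimizers escape to infinity, they form a weak Palais-Smale sequence that lies on the tangency variety. The three criteria thus have a common proof, although the sets of asymptotic values that they involve may differ. The same argument covers Pareto efficient solutions and, with a logarithmic penalty, the characterization of properness.

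\end{document}
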